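# Approximability of the One-Way Postman Problem on Undirected and Mixed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-way postman problem asks for a cheapest circulation in a mixed graph that sends at least a prescribed amount along every arc and, in one freely chosen direction, along every edge. Constant-factor approximations are known when all lower bounds equal one. We prove that for arbitrary lower bounds no constant factor is possible unless P = NP, even on undirected graphs. For undirected graphs with $m$ edges we give an $O(\log m)$-approximation algorithm, and we show that the worst-case gap of the cut relaxation is $\Theta(\log m)$, even on planar graphs. Unless NP has quasi-polynomial algorithms, no guarantee of $(\log m)^{1/4-\epsilon}$ is possible on undirected graphs, and none of $(\log m)^{1-\epsilon}$ on mixed graphs. We also show that feasibility of the bounded edges postman problem is NP-complete.

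**Keywords:** *postman problem, flow with lower bounds, nowhere-zero flow, approximation algorithm*

## 1 Preliminaries

A *mixed graph* $M=(V,E,A)$ has undirected *edges* $E$ and directed *arcs* $A$. We allow parallel edges and arcs but no loops, and we put $m=|E|+|A|$. When $A=\emptyset$ we write $G=(V,E)$. The set of edges with exactly one end in $S\subseteq V$ is $\delta(S)$, and $x(F)$ abbreviates $\sum_{e\in F}x_e$.

Every edge has a fixed reference direction, so a vector $f\in\mathbb R^{E\cup A}$ describes a flow, with negative entries running against that direction. It is a *circulation* if it is conserved at every vertex. It is an *$s$–$t$ flow of value $X$* if it is conserved outside $\{s,t\}$ and its net outflow at $s$ is $X$, which may be negative. We write $|f|$ for the vector of absolute values. Logarithms are in base 2, and QP is the class of problems decidable in time $n^{(\log n)^{O(1)}}$.

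## 2 The One-Way Postman Problem

Zaragoza Martínez [15] turned the mixed postman problem in which arcs cannot be repeated into a flow problem on an undirected graph, and gave a $\frac43$-approximation algorithm for it. Raghavachari and Veerasamy [11] gave a $\frac32$-approximation algorithm for the unrestricted problem. In both problems opposite traversals of an edge add up, so an edge that the flow misses can be served by walking it back and forth. We study the problem in which opposite traversals cancel.

Given lower bounds $l\ge0$, call $f$ *feasible* if $|f_e|\ge l_e$ for every edge $e$ and $f_a\ge l_a$ for every arc $a$.

**Problem:** Minimum one-way postman problem.
**Input:** A mixed graph $M$ and vectors $l,c\in\mathbb Q_+^{E\cup A}$ for which a feasible circulation exists.
**Output:** A feasible circulation $f$ of minimum cost $c^\top|f|$. This cost is denoted $\mathrm{OWP}(M,l,c)$.

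Once the directions of the edges are chosen, an ordinary minimum cost circulation problem remains. Hence there is an integral optimum when $l$ is integral. If also $l\ge1$ and $M$ is connected, this optimum is a postman tour that serves each street $e$ at least $l_e$ times, always in the same direction.

On directed graphs the problem is polynomial, and Hoffman [6] characterized feasibility by cuts, even with upper bounds. Itai [7] proved that feasibility with lower and upper bounds is NP-complete on undirected graphs (problem ND37 in [3]).

The closest earlier work is by Chandrasekaran, Liu, and Ravi [1], who treat $l\equiv1$ under the name *minimum cost nowhere-zero flow*. They prove NP-hardness and give a 3-approximation algorithm, as well as a 6-approximation algorithm for costs that depend on the direction. We know of no earlier approximation results for general lower bounds.

We show that general lower bounds take the problem out of the constant-factor range.

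* On undirected graphs there is an $O(\log m)$-approximation algorithm (Theorem 1), and the cut relaxation that it uses can lose a factor $\Omega(\log m)$ (Theorem 2).
* On undirected graphs every constant factor is NP-hard, and the factor $(\log m)^{1/4-\epsilon}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{QP}$ (Theorem 3).
* On mixed graphs the factor $(\log m)^{1-\epsilon}$ is impossible under the same assumption (Theorem 4).

These results concern circulations without upper bounds. Separately, Theorem 5 answers the feasibility question for the bounded edges postman problem that was left open in [15].

## 3 A Linear Programming Relaxation

Let $G$ be undirected. In a circulation, the flow that crosses a cut on one edge must return on the others. Therefore $x=|f|$ is a solution of the following program whenever $f$ is a feasible circulation.

$$
\begin{aligned}
\mathrm{LOWP}(G,l,c)=\min\ & c^\top x &&\\
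\text{subject to } & x(\delta(S)\setminus\{e\})\ge x_e &&\text{for all } S\subseteq V,\ e\in\delta(S) &&(1)\\
& x_e\ge l_e &&\text{for all } e\in E. &&(2)
\end{aligned}
$$

The constraints (1) can be separated by minimum cut computations, so the program can be solved in polynomial time [4]. Every nonnegative combination of incidence vectors of cycles satisfies (1), and Seymour [12] proved the converse for $x\ge0$.

Our algorithm rounds this program with the help of two known results.

**Lemma 1 (Seymour [13], Younger [14])** *A graph without cut-edges has an integral circulation $h$ with $1\le|h_e|\le5$ for every edge $e$, and one can be found in polynomial time.*

**Lemma 2 (Jain [8])** *Suppose we are given costs $c\ge 0$, a set of pairs of vertices, and $y\in[0,1]^E$ with $y(\delta(S))\ge2$ whenever $S$ separates one of the pairs. In polynomial time one can find $F\subseteq E$ with $c(F)\le2c^\top y$ that contains two edge-disjoint paths between the vertices of each pair.*

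By Lemma 1, if $l\equiv1$ then $\mathrm{OWP}\le5\,c(E)$. It is natural to expect a weighted version: if $l$ itself satisfies (1), then $\mathrm{OWP}=O(c^\top l)$. Theorems 1 and 2 show that this is false, and that the correct factor is $\Theta(\log m)$.

## 4 Our Algorithm

We serve each scale of lower bounds separately and superimpose the results as the digits of a number. Superimposing scaled flows is a standard device for nowhere-zero flows, and it is also used in [1].

Let $x$ be an optimal solution of $\mathrm{LOWP}(G,l,c)$, and let $E_j=\{e:11^{j-1}<l_e\le11^j\}$. For each integer $j$ with $E_j\ne\emptyset$, define

$$
y^j_e=\begin{cases}\min\{1,\,2x_e/11^{j-1}\}&\text{if }x_e\ge11^{j-1}/(2m),\\0&\text{otherwise.}\end{cases}
$$

Apply Lemma 2 to $y^j$ and the pairs of ends of the edges in $E_j$. Add $E_j$ to the resulting subgraph, delete all cut-edges, and call the result $H_j$. Let $h^j$ be the circulation on $H_j$ given by Lemma 1, extended by zero. The output is $f=2\sum_j11^jh^j$.

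**Theorem 1** *On undirected graphs this algorithm runs in polynomial time and finds a feasible circulation of cost $O(\log m)\cdot\mathrm{LOWP}(G,l,c)$. The circulation is integral if $l$ is integral.*

**Proof.** Let $e\in E_j\cap\delta(S)$. Then $y^j_e=1$, and by (1) the other edges of $\delta(S)$ have total $x$-value more than $11^{j-1}$. The edges with $y^j=0$ account for less than $11^{j-1}/2$ of it. Hence $y^j(\delta(S))\ge2$, and Lemma 2 applies. One of the two paths between the ends of $e$ avoids $e$, so $E_j\subseteq H_j$. Moreover $c(H_j)\le3c^\top y^j$.

For $e\in E_j$, let $i\ge j$ be the largest index with $h^i_e\ne0$. Then

$$|f_e|\ge2\Big(11^i-5\sum_{i'<i}11^{i'}\Big)\ge11^i\ge l_e,$$

so $f$ is feasible. Its cost is at most $30\sum_ec_e\sum_j11^jy^j_e$. We have $11^jy^j_e\le\min\{11^j,22x_e\}$, and this term vanishes unless $11^j\le22mx_e$. The terms with $11^j\le x_e$ add up to at most $1.1x_e$, and there are $O(\log m)$ other nonzero terms. This gives the cost bound. At most $m$ sets $E_j$ are nonempty, and if $l$ is integral they all have $j\ge0$. □

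## 5 Templates

The lower bounds for undirected graphs come from substituting a gadget into itself. Recursive substitution analyzed by a convexity argument is familiar from metric embeddings, for instance from the diamond graphs of Newman and Rabinovich [9].

A *template* is an undirected graph with terminals $s,t$ and a *potential* $p:V\to[0,1]$ such that $p(s)=0$ and $p(t)=1$. Its edges are of two kinds.

* A *link* joins vertices of equal potential and has a lower bound.
* A *slot* $a$ is any other edge. Its reference direction points to the higher potential, and its *length* $d_a$ is the potential difference. It has a *width* $w_a>0$ and a *weight* $\pi_a=d_aw_a$.

We require that the weights add up to one.

Let $f$ be an $s$–$t$ flow of value $X$. It is feasible if it respects the lower bounds of the links. The *intensity* of a slot is $X_a=f_a/w_a$, and its *deviation* is $\Delta_a=X_a-X$. Summing flow times potential difference over all edges gives $\sum_ad_af_a=X$. Thus, for a slot chosen at random according to $\pi$,

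$$\mathbb E\,X_a=X.\tag{3}$$

To *expand* a slot $a$ with a template $\Gamma$, replace it by a copy of $\Gamma$ whose terminals are the tail and head of $a$. In the copy, multiply lengths by $d_a$, and multiply widths and lower bounds by $w_a$. The result is again a template. The flow on the copy, divided by $w_a$, is a flow on $\Gamma$ of value $X_a$, with the same intensities and the same feasibility conditions.

A *$\Gamma$-instance* is built as follows. Start with a single slot of length and width one, and perform finitely many expansions with $\Gamma$. Give the remaining slots lower bound zero and cost equal to their length. Give the links cost zero. Finally, add an edge $ts$ with cost and lower bound zero.

Fix a circulation in a $\Gamma$-instance. The *descent* starts at the initial slot. As long as the current slot has been expanded, it moves to a slot of the corresponding copy, chosen according to $\pi$. Let $T$ be the number of steps and $X_0,\dots,X_T$ the intensities met, and put $X_j=X_T$ for $j>T$. By (3) this sequence is a martingale. The probability of reaching a slot is its weight, so

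$$\text{the cost of the circulation is }\mathbb E|X_T|.\tag{4}$$

**Lemma 3** *Let $\varphi$ be convex with $0\le\varphi(z)\le|z|$, and let $\gamma,R>0$. Suppose that every feasible flow on $\Gamma$ of value $X\in[-R,R]$ satisfies $\mathbb E\,\varphi(X_a)\ge\varphi(X)+\gamma$. In a $\Gamma$-instance with $T\le k$ always, every feasible circulation has cost*

$$C\ge\frac{\gamma\,\mathbb E\,T}{1+\gamma k/R}.$$

**Proof.** We have $\mathbb E|X_j|\le C$, so $\Pr[|X_j|>R]\le C/R$. By convexity no step decreases the conditional expectation of $\varphi$, and a step taken from $|X_j|\le R$ increases it by at least $\gamma$. Hence

$$C\ge\mathbb E\,\varphi(X_k)-\varphi(X_0)\ge\gamma\sum_{j<k}\Pr[T>j,\ |X_j|\le R]\ge\gamma\Big(\mathbb E\,T-\frac{kC}R\Big).\qquad\square$$

To check the hypothesis we use the even convex function

$$q_K(z)=\begin{cases}z^2/2&\text{if }|z|\le K,\\K|z|-K^2/2&\text{otherwise.}\end{cases}$$

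Suppose $\varphi$ is convex and continuously differentiable, with $\varphi''\ge\kappa$ on $(X-K,X+K)$. Then $\varphi(X+z)\ge\varphi(X)+\varphi'(X)z+\kappa q_K(z)$ for all $z$, and (3) gives

$$\mathbb E\,\varphi(X_a)\ge\varphi(X)+\kappa\,\mathbb E\,q_K(\Delta_a).\tag{5}$$

## 6 The Gap of the Relaxation

For $i\ge0$ put $P=2^i$, $K=8^i$, and $n=4PK$. The *zigzag* $Z_i$ is the following template.

* There is a path $v_0,\dots,v_{n+1}$ of links at potential $\frac12$, each with lower bound $\frac12$.
* Each of $v_0$ and $v_{n+1}$ is joined to both $s$ and $t$ by slots of width $\frac14$.
* Each inner vertex has one slot of width $1/n$, called a *tooth*. Along the path, $K$ teeth come from $s$, the next $2K$ go to $t$, and the next $K$ come from $s$. This pattern occurs $P$ times.

All slots have length $\frac12$, and their weights add up to one.

**Lemma 4** *Consider a feasible flow on $Z_i$ of value $X$ with $|X|\le K$, and assume $|X|\ge K/8$ if $i\ge1$. Then $\mathbb E\,q_K(\Delta_a)\ge2^{-13}KP$.*

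**Proof.** By conservation at $v_0,\dots,v_r$, the flow from $v_r$ to $v_{r+1}$ equals $Xz_r$ up to an error of at most $\sum_aw_a|\Delta_a|=2\,\mathbb E|\Delta_a|$. Here $z_r$ is the signed sum of the widths of the slots at these vertices. In particular $z_0=0$, while $z_r=1/(4P)$ for $r\equiv K$ and $z_r=-1/(4P)$ for $r\equiv3K\pmod{4K}$.

If $i=0$, the first link forces $\mathbb E|\Delta_a|\ge\frac14$, and Jensen's inequality gives $\mathbb E\,q_1(\Delta_a)\ge\frac1{32}$.

Let $i\ge1$. If $\mathbb E|\Delta_a|\ge K/(64P)$, Jensen's inequality gives $\mathbb E\,q_K(\Delta_a)\ge2^{-13}K^2/P^2=2^{-13}KP$.

Otherwise the error is less than $K/(32P)\le|X|/(4P)$, so the flow along the path changes sign within each of the $P$ repetitions. At a change of sign the two links differ by at least 1, so the tooth $a$ between them has $|f_a|\ge1$. Then $|X_a|\ge n\ge4K$, and hence $|\Delta_a|\ge|X_a|/2\ge K$. It follows that

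$$\pi_aq_K(\Delta_a)\ge\frac{w_a}2\cdot\frac{K|X_a|}4\ge\frac K8 .$$

The $P$ teeth found in this way contribute at least $KP/8$. □

**Theorem 2** *There are planar graphs $G$ with arbitrarily many edges, with costs $c$ and positive lower bounds $l$ satisfying (1), such that $\mathrm{LOWP}(G,l,c)=c^\top l=1$ and $\mathrm{OWP}(G,l,c)=\Omega(\log m)$.*

**Proof.** Fix an integer $k\ge1$, and let $I$ be the least integer with $R:=8^I\ge k$. Let $\Gamma$ consist of $Z_0,\dots,Z_I$ in series, with the lengths in $Z_i$ multiplied by

$$\rho_i=\frac{(3/4)^i}{\sum_{j=0}^I(3/4)^j}.$$

Note that $\frac14(\frac34)^i\le\rho_i\le(\frac34)^i$. Build a $\Gamma$-instance by expanding slots for as long as some slot has weight more than $2^{-k}$. This stopping rule is that of a Tunstall code. Each $Z_i$ can be drawn with $s$ above the path and $t$ below it, both on the outer face, so the instance is planar.

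*Size and depth.* In $\Gamma$, a slot of $Z_i$ has weight between $2^{-5i-5}$ and $\frac18$. Thus $T\le k$, and the final slots have weights between $2^{-k-5I-5}$ and $2^{-k}$. Since $\Gamma$ has fewer links than slots, $m=2^{\Theta(k)}$. The entropy of the weights of $\Gamma$ satisfies

$$H=\sum_a\pi_a\log\frac1{\pi_a}\le\sum_{i\ge0}(\tfrac34)^i(5i+5)=80.$$

By Wald's identity, $H\cdot\mathbb E\,T$ is the expectation of $\log(1/\pi_a)$ for the final slot $a$. Hence $\mathbb E\,T\ge k/80$.

*Feasible circulations are expensive.* Let

$$\varphi(z)=\int_0^{|z|}\big(1-(1+u)^{-1/6}\big)\,du,\qquad\varphi''(z)=\tfrac16(1+|z|)^{-7/6}.$$

Given a feasible flow on $\Gamma$ with $|X|\le R$, take the least $i\ge0$ with $|X|\le K=8^i$. On $(X-K,X+K)$ we have $\varphi''\ge\frac16(3K)^{-7/6}\ge K^{-7/6}/22$. The flow has value $X$ on $Z_i$, so (5) and Lemma 4 give

$$\mathbb E\,\varphi(X_a)-\varphi(X)\ge\rho_i\cdot\frac{K^{-7/6}}{22}\cdot2^{-13}KP=\frac{\rho_i\,2^{i/2}}{22\cdot2^{13}}\ge2^{-20}.$$

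By Lemma 3, every feasible circulation costs $\Omega(k)=\Omega(\log m)$.

*The relaxation is cheap.* In $Z_i$, choose each of the paths $s,v_0,\dots,v_{n+1},t$ and $s,v_{n+1},\dots,v_0,t$ with probability $\frac14$. Match the teeth from $s$ with the teeth to $t$, and choose the $s$–$t$ path through each matched pair with probability $1/n$.

This random simple path uses every slot with probability equal to its width, and every link with probability at least its lower bound. The property is preserved by series composition. It is also preserved by expansion, on replacing the slot by an independent random path in its copy.

Close the final path with the edge $ts$, and let $x$ be the expected incidence vector of the resulting cycle. Then $x>0$, $x$ satisfies (1) and (2), and $c^\top x=\sum_ad_aw_a=1$. Raising $l$ to $x$ cannot decrease OWP, and this gives the required instance. □

## 7 Hardness for Undirected Graphs

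We reduce from the following problem.

**Lemma 5 (Guruswami [5], Papadimitriou and Yannakakis [10])** *There are constants $D\ge1$ and $0<\eta<1$ for which the following is NP-hard. Given $\nu$ triples on a ground set whose elements each lie in between 1 and $D$ triples, distinguish these two cases.*

* *Yes: the elements can be colored $\pm1$ so that no triple is monochromatic.*
* *No: every such coloring leaves at least $\eta\nu$ triples monochromatic.*

The statement without the bound $D$ is in [5]. The bound follows from the expander replacement of [10]. Equality of two copies of an element is enforced by the Fano plane with one line removed, since that line is monochromatic in every proper coloring.

The difficulty is that an undirected instance has neither capacities nor directions with which to encode constraints. We encode colors in the signs of flows along paths, and make every inconsistency cause a large deviation.

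Fix $L=2^\lambda$ with $\lambda\ge2$. An *occurrence* is a pair $o=(x,\tau)$ of a triple $\tau$ and an element $x\in\tau$. Order the occurrences of each element cyclically, and let $o'$ be the successor of $o$.

At potential $\frac12$ we place a vertex $z$, a vertex for each triple, and a path of links for each occurrence. This path is the *spine* of the occurrence, and it is directed from its *hub* to its *tip*. Its inner vertices form $\lambda$ consecutive blocks of $L^2$ vertices, with *ranks* $L/2,L/4,\dots,1$ in this order. The first link has *requirement* $L$. The requirement of every other link is the rank of its tail.

Each occurrence $o=(x,\tau)$ also owns the following *springs*, each with a *size* $\omega$:

* a *tooth* of size $r/L$ from each inner vertex of rank $r$ of its spine to the hub of $o'$;
* an *outlet* of size 1 from its tip to $\tau$;
* an *inlet* of size 1 from $z$ to its hub.

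The total size of all springs is $W=3\nu(L^2-L+2)$, so $\frac32\nu L^2\le W\le3\nu L^2$. The lower bound of a link is its requirement divided by $W$.

A spring of size $\omega$ from $u$ to $v$ is built as follows. Put $\mu=1/(\omega L^2)\le\frac14$, and add vertices $\alpha$ and $\beta$ at potentials $\frac12-\mu$ and $\frac12+\mu$. Add two *stems* $s\alpha,\beta t$ of width $\omega/W$, and four *arms* $\alpha u,\alpha v,u\beta,v\beta$ of width $\omega/(2W)$.

The weights in one spring add up to $\omega/W$, so this defines a template $\Gamma$. Every arm has weight $1/(2WL^2)$, and every stem has weight at least $\omega/(4W)$. The widths, extended by zero on the links, form an $s$–$t$ flow $w$ of value one.

**Lemma 6** *In the Yes case, for every $X$ there is a feasible flow on $\Gamma$ of value $X$ with $\mathbb E\,\Delta_a^2\le40\lambda/L^4$.*

**Proof.** Let $\sigma$ be a proper coloring. For $o=(x,\tau)$, put $n_o=1$ if $x$ has the majority color in $\tau$, and $n_o=2$ otherwise. Regard the springs as edges for a moment, and define a flow $g$ on those of $o$ and on its spine:

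* a tooth at rank $r$ carries $\sigma_xr/L^2$;
* the inlet and the outlet carry $\sigma_xn_o$;
* the flow on the spine starts at $\sigma_x(L-1+n_o)$, loses the flow of each tooth in turn, and ends at $\sigma_xn_o$.

Then $g$ is a circulation and meets all requirements.

Route the flow of each spring along $u,\beta,v$, divide by $W$, and add $Xw$. The result is feasible and has value $X$. In each spring only two arms deviate, by $\pm2g/\omega$, and together they contribute $4(g/\omega)^2/(WL^2)$ to $\mathbb E\,\Delta_a^2$. We have $|g/\omega|=1/L$ on teeth and $|g/\omega|\le2$ otherwise. Hence

$$\mathbb E\,\Delta_a^2\le\frac{3\nu(4\lambda+32)}{WL^2}\le\frac{40\lambda}{L^4}.\qquad\square$$

**Lemma 7** *In the No case, every feasible flow on $\Gamma$ satisfies $\mathbb E\,q_L(\Delta_a)\ge\gamma_0/L^2$, where $\gamma_0=\eta/(192D)$.*

**Proof.** Let $f$ be feasible with value $X$. The circulation $F=W(f-Xw)$ meets the requirements of the links. It equals $\omega\Delta_a$ on stems and $\omega\Delta_a/2$ on arms.

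For a spring from $u$ to $v$, define its *intake* as $F_{u\beta}-F_{\alpha u}$ and its *output* as $F_{\alpha v}-F_{v\beta}$. In absolute value, each is at most $\omega$ times the largest $|\Delta_a|$ on an arm. Their difference is at most the sum of $\omega|\Delta_a|$ over the two stems.

Call an occurrence *calm* if it satisfies all of the following:

(a) $|\Delta_a|<L/2$ on every arm of its springs;

(b) $|\Delta_a|<\frac12$ on both stems of its outlet;

(c) the sum of $\omega|\Delta_a|$ over the stems of its teeth is less than $L/2$.

Let $o$ be calm. At an inner vertex of rank $r$, both links carry at least $r$ in absolute value. They differ by the intake of the tooth, which is less than $r$ by (a). Thus $F$ has a constant sign $\sigma_o$ on the spine. The intake of the outlet is the flow on the last link, whose absolute value is at least 1. By (b), the output of the outlet is nonzero and has sign $\sigma_o$.

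Suppose that $o'$ is calm too. The total intake of the teeth of $o$ is the flow on the first link of $o$ minus the flow on the last. Multiplied by $\sigma_o$, it exceeds $L-L/2$ by (a). The total output of these teeth differs from their total intake by less than $L/2$, by (c). The inlet of $o'$ has output less than $L/2$ in absolute value, by (a). So $\sigma_o$ times the flow on the first link of $o'$ exceeds $-L/2$. That link has requirement $L$, and therefore $\sigma_{o'}=\sigma_o$.

Give each element whose occurrences are all calm their common sign, and color the other elements arbitrarily. The three outputs at a triple add up to zero. Hence every monochromatic triple contains an element with an occurrence that is not calm. There are therefore at least $\eta\nu/D$ such occurrences.

Each of them contributes at least $\frac1{64}$ to $W\,\mathbb E\,q_L(\Delta_a)$, through the slots of its own springs.

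* If (a) fails, one arm contributes at least $\frac1{2L^2}\cdot\frac{L^2}8=\frac1{16}$.
* If (b) fails, one stem contributes at least $\frac14\cdot\frac18=\frac1{32}$.
* If (c) fails, let $B=2L(L-1)$ be the sum of $\omega$ over the stems of its teeth. By Jensen's inequality they contribute at least $\frac B4\,q_L\big(\frac L{2B}\big)=\frac{L^2}{32B}\ge\frac1{64}$.

Dividing by $W\le3\nu L^2$ completes the proof. □

**Theorem 3** *On undirected graphs, the minimum one-way postman problem has no constant-factor approximation algorithm unless $\mathrm P=\mathrm{NP}$. For fixed $\epsilon>0$, it has no $(\log m)^{1/4-\epsilon}$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{QP}$. Both statements hold even for connected graphs whose lower bounds are all positive integers.*

**Proof.** Put $k=L^4$, and form the $\Gamma$-instance in which all slots are expanded for $k$ rounds, so that $T=k$.

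In the Yes case, start from $X_0=0$ and use Lemma 6 in every copy of $\Gamma$. Martingale increments are orthogonal, so $\mathbb E\,X_k^2\le40\lambda$. By (4) the cost is at most $7\sqrt\lambda$.

In the No case take $\varphi=q_{2L}/(2L)$ and $R=L$. By (5) and Lemma 7, the hypothesis of Lemma 3 holds with $\gamma=\gamma_0/(2L^3)$. So every feasible circulation costs at least

$$\frac{\gamma_0L/2}{1+\gamma_0/2}\ge\frac{\gamma_0L}3 .$$

The ratio between the two cases is $\Omega(L/\sqrt{\log L})$. The instance can be built in time $(\nu L)^{O(L^4)}$, and $\log m=O(L^4\log(\nu L))$. A large constant $L$ proves the first statement. For the second, take $L=\Theta((\log\nu)^{1/\epsilon})$. The reduction is then quasi-polynomial, $\log m=O(L^{4+\epsilon})$, and $(\log m)^{1/4-\epsilon}=o(L/\sqrt{\log L})$.

It remains to make the lower bounds positive integers. The graph is connected and has no cut-edge. Choose an integer $\Lambda\ge c(E)$ with $\Lambda l$ integral, and replace each $l_e$ by $\max\{\Lambda l_e,1\}$. The new optimum is at least $\Lambda\cdot\mathrm{OWP}$. If $f$ is an integral optimum for $\Lambda l$ and $h$ is as in Lemma 1, then $6f+h$ is feasible for the new bounds. It costs at most $\Lambda(6\cdot\mathrm{OWP}+5)$. Thus the ratio changes by at most a constant factor. □

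## 8 Hardness for Mixed Graphs

Arcs allow the choice of colors to be made at no cost, and the loss then grows linearly with the number of rounds.

**Theorem 4** *For fixed $\epsilon>0$, the minimum one-way postman problem on mixed graphs has no $(\log m)^{1-\epsilon}$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{QP}$. This holds even if one arc has cost 1 and all other costs are 0.*

**Proof.** Let $N$ be a mixed graph with lower bounds and terminals $s,t$, where $s$ meets only arcs that leave it. Let $\theta(N)$ be the least value of a feasible $s$–$t$ flow. Multiplying a feasible flow by a number larger than one preserves feasibility. So if $\theta(N)>0$, a copy of $N$ with its lower bounds multiplied by $w$ acts exactly as an arc with lower bound $w\theta(N)$.

Take an instance of Lemma 5 with $n\le3\nu$ elements, fix $k$, and put $r=6D(k+1)$. Define a mixed graph $Q$, some of whose arcs are slots with widths, as follows.

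* Each triple $\tau$ has vertices $\tau^+,\tau^-$ and slots $s\to\tau^\pm$ of width 1.
* Each element $x$ has a path of edges $x^+,v_1,\dots,v_r,x^-$ with lower bounds $\frac16$. It has slots $v_i\to t$ of width $D/r$ and slots $x^\pm\to t$ of width $\frac16$.
* There are arcs $s\to x^\pm$, and arcs $\tau^+\to x^+$ and $\tau^-\to x^-$ for $x\in\tau$. All have lower bound zero.

The slots entering $t$ have total width $W=n(D+\frac13)\le6D\nu$.

Let $N_0$ be one arc with lower bound 1. To obtain $N_{j+1}$, replace each slot of $Q$ of width $w$ by a copy of $N_j$ with lower bounds multiplied by $w$, and then divide all lower bounds by $W$. Thus $W\theta(N_{j+1})$ is the least value of a feasible flow on $Q$ when a slot of width $w$ has lower bound $w\theta(N_j)$. In particular $\theta(N_{j+1})\ge\theta(N_j)\ge1$.

*Yes case.* Suppose $\theta(N_j)=1$. Each $\tau^+$ sends one unit to an element of $\tau$ of color $+1$, and each $\tau^-$ sends one unit to an element of color $-1$. Use the arcs from $s$ to raise the amount entering each element, at the end given by its color, to $D+\frac13$. Send this amount along the path, leaving exactly its width in each slot. Every edge carries at least $\frac16$, so $\theta(N_{j+1})=1$. By induction $\theta(N_k)=1$.

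*No case.* Put $\gamma=\eta/(36D^2)$, and suppose $\theta(N_j)\ge X:=1+\gamma j$ with $j<k$. Consider a feasible flow on $Q$ in which a slot of width $w$ carries at least $wX$. Its value is $WX$ plus the total excess over these amounts on the slots entering $t$.

Call $x$ *torn* if both $x^+$ and $x^-$ receive at least $X/3$ through arcs. Color $x$ with $+1$ if $x^+$ receives at least $X/3$, and with $-1$ otherwise. Each of $\tau^+$ and $\tau^-$ sends at least $X/3$ to some element. Hence a triple without torn elements is not monochromatic, and at least $\eta\nu/D$ elements are torn.

Let $x$ be torn. If a slot $x^\pm\to t$ carries at least $X/3$, its excess is at least $\frac16$. Otherwise flow enters the path from both ends, so some $v_i$ receives flow from both neighbors. Its slot then carries at least $\frac13$. Since $DX/r\le\frac16$, the excess is again at least $\frac16$.

The total excess is thus at least $\eta\nu/(6D)\ge\gamma W$. Hence $\theta(N_{j+1})\ge X+\gamma$, and by induction $\theta(N_k)\ge1+\gamma k$.

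Add to $N_k$ an arc $t\to s$ with cost 1 and lower bound 0, and let all other costs be 0. The optimum is $\theta(N_k)$, and the instance has size $(\nu k)^{O(k)}$. For $k=\lceil(\log\nu)^{1/\epsilon}\rceil$ this size is quasi-polynomial, $\log m=O(k^{1+\epsilon})$, and $(\log m)^{1-\epsilon}=o(k)$. □

## 9 The Bounded Edges Postman Problem

We return to the setting of [15], where opposite traversals add up. An instance of the *bounded edges postman problem* consists of an undirected graph, demands $b\in\mathbb Z^V$, and bounds $l\le u$. A solution traverses each edge $e$ between $l_e$ and $u_e$ times in total, and has net inflow $b_v$ at each vertex $v$.

The existence of a polynomial feasibility test is left open in [15]. A short reduction settles it. It is similar in spirit to the hardness of orienting edges of weights 1 and 2 [2].

**Theorem 5** *Deciding whether an instance of the bounded edges postman problem has a solution is NP-complete, even if $l_e=1$ and $u_e\in\{1,2\}$ for every edge.*

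**Proof.** Membership in NP is clear. We reduce from four-dimensional matching on disjoint sets $U_1,\dots,U_4$ of equal size. This problem is NP-complete, by duplicating a coordinate in three-dimensional matching [3].

Take a vertex for each element. For each quadruple $(a_1,a_2,a_3,a_4)$ add new vertices $v,v'$, an edge $vv'$ with upper bound 1, and edges $a_1v,a_2v,v'a_3,v'a_4$ with upper bound 2. Reference directions are as written, and all lower bounds are 1.

The possible net flows $f_e$ are $\pm1$ on edges of the first kind and $-2,\dots,2$ on edges of the second kind. So $g=f+u$ ranges over $\{0,2\}$ and $\{0,\dots,4\}$, respectively. Choose $b$ so that $f$ has demands $b$ exactly when $g$ has supply 1 at each vertex of $U_1\cup U_2$, demand 1 at each vertex of $U_3\cup U_4$, and is conserved elsewhere.

Then $g\le1$ on edges of the second kind. Hence the four such edges of a quadruple all carry 1 or all carry 0. The solutions therefore correspond to the perfect matchings. □

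## 10 Further Work

We have determined the order of the gap of the cut relaxation, but not the exact approximation threshold. On undirected graphs, and assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, it lies between $(\log m)^{1/4-\epsilon}$ and $O(\log m)$. By Theorem 2, an algorithm with a smaller order of guarantee would need a lower bound stronger than LOWP.

For mixed graphs we have proved only hardness. The algorithm of Section 4 does not extend to them directly, because the circulations of Lemma 1 need not respect the directions of arcs. We ask whether a polylogarithmic guarantee is possible there.
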